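\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }

\title{Root-$n$ Estimation in the Cox Changepoint Model with\\ Unknown Covariate and Measurement Error Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cox model with a threshold effect, the slope of the log relative risk changes at an unknown value of the covariate. When that covariate is measured with error, the existing asymptotic theory either concerns estimators with a biased limit, or assumes a normal covariate, a normal error and a separate reliability study. We construct an estimator that is $\sqrt n$-consistent and asymptotically normal at the true parameter, using one error-prone measurement per individual. The baseline hazard, the covariate distribution and the error distribution are all unspecified, apart from smoothness and moment conditions. The regression coefficients require no condition on the shape of the error distribution, and the changepoint requires only symmetry. Identifiability, consistency and nonsingularity are proved rather than assumed. We also show that the information for the changepoint can vanish if symmetry is weakened to zero mean, and that the information for every parameter vanishes if censoring may depend on the true covariate.
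\end{abstract}

\section{Introduction}

Agami, Zucker and Spiegelman (2018), hereafter AZS, studied survival regression with a threshold effect in an error-prone covariate. Given the main covariate $X$ and error-free covariates $Z\in\real^p$, the hazard is
\begin{equation}
\lambda(t|x,z)=\lambda_0(t)\,r_\theta(x,z),\qquad r_\theta(x,z)=\exp\{\gamma^Tz+\beta x+\omega(x-\tau)_+\},
\label{model}
\end{equation}
and one observes $W=X+U$ in place of $X$. The parameter is $\theta=(\psi,\tau)$, where $\psi=(\gamma,\beta,\omega)$, and its true value is $\theta_0=(\psi_0,\tau_0)$.

The main result of AZS (Theorem 1 and Corollary 1) is asymptotic linearity and normality of the naive and simple regression calibration estimators. These are centered at a value $\theta^*$ that in general differs from $\theta_0$. Convergence to $\theta^*$ is argued heuristically, and nonsingularity of the limiting Hessian is assumed. The only estimator for which AZS obtain consistency for $\theta_0$ is the maximum pseudo-partial likelihood estimator (MPPLE) of Zucker (2005). There $X$ given $Z$ is normal, $U$ is normal, and their variances come from a replicate study. AZS report that their methods are sensitive to non-normality. Agami, Zucker and Spiegelman (2020) and Agami (2022) treat a known changepoint under the same normal model. K\"uchenhoff and Carroll (1997) studied the analogous problem for generalized linear models.

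Without a changepoint, corrected scores avoid modeling $X$ (Nakamura, 1992; Huang and Wang, 2000). They do not extend directly to (\ref{model}), because under normal error only entire functions of $X$ have unbiased estimators (Stefanski, 1989). Martin-Magniette and Taupin (2006) treat general relative risks by deconvolution, with a parametric baseline hazard and a known error density. Under normal error their rate is logarithmic when the weighted relative risk has finite smoothness. Estimation without auxiliary data was studied by Schennach and Hu (2013) for regression with additive noise, and by Bertrand, Van Keilegom and Legrand (2019) for the error variance. Neither paper covers (\ref{model}).

We obtain asymptotic linearity and normality \emph{at $\theta_0$}, with no parametric model for $X$ or $U$, no replicate or validation data, and no assumed consistency or rank condition. We have found no earlier $\sqrt n$-consistent estimator for (\ref{model}) that dispenses with either the parametric model or the auxiliary data. Like the MPPLE, our estimator needs covariates that are fixed over the period analyzed and censoring that is independent of them. In these two respects the theorem of AZS about $\theta^*$ is more general.

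The starting point is that the survival function satisfies one of two first-order differential equations, according to the side of $\tau$ on which $X$ lies. It therefore satisfies their product, whose coefficients have no kink. Multiplying regime equations to remove a latent regime is the ``hybrid decoupling'' idea of Vidal et al.\ (2003) for switched linear systems; see Hojjatinia, Lagoa and Dabbene (2018) for noisy data. We combine it with the exponential correction of Nakamura (1992) and a forward recursion for the baseline hazard in the spirit of Zucker (2005). Most of the work lies in showing that the resulting equations still determine the parameters when both the baseline hazard and the error distribution are free.

Section 2 gives the setting and the estimator. Section 3 states the asymptotic results and two lower bounds. Section 4 is a summary, and Section 5 contains the proofs.

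\section{Method Considered}

\subsection{Setting, Notation, and Background}

An individual has survival time $T^\circ$, entry time $\tilde T\ge0$ and censoring time $C>\tilde T$, and is sampled only if $T^\circ>\tilde T$. For $n$ independent sampled individuals we observe $W_i$, $Z_i$, $\tilde T_i$, $T_i=\min(T_i^\circ,C_i)$ and $\delta_i=I(T_i^\circ\le C_i)$. The at-risk indicator is $Y_i(t)=I(\tilde T_i<t\le T_i)$. We use the follow-up on a fixed interval $[0,t^*]$ and write $\Lambda_0(t)=\int_0^t\lambda_0$. The following assumptions refer to the population before truncation.

\medskip\noindent A1. $\omega\ne0$ and $0<\Lambda_0(t^*)<\infty$. The covariates are constant on $[0,t^*]$, and $Z$ is bounded with a nonsingular covariance matrix ($p=0$ is allowed).

\smallskip\noindent A2. $U$ is independent of $(X,Z,T^\circ)$, $EU=0$, and $m(u)=Ee^{uU}$ is finite for all real $u$.

\smallskip\noindent A3. $X$ given $Z=z$ has a density $f(x|z)$ whose weak derivatives satisfy $E\int e^{K|x|}|\partial_x^kf(x|Z)|\,dx<\infty$ for $0\le k\le5$ and all $K$. The marginal density $f_X$ is positive at $\tau$.

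\smallskip\noindent A4. $(\tilde T,C)$ is independent of $(X,Z,U,T^\circ)$, and $\inf_{0\le t\le t^*}P(\tilde T\le t<C)>0$.

\medskip
The normal measurement error model of AZS satisfies A2 and A3. The error may also be discrete or identically zero. No smoothness is required of $\lambda_0$, and the two slopes may have any signs.

For $s=(u,v)\in\real\times\real^p$, define
\begin{equation}
M(t,s)=E\{e^{uW+v^TZ}I(T^\circ>t)\},\qquad
\hat M(t,s)=\hat S(t)\,\frac{\sum_iY_i(t+)e^{uW_i+v^TZ_i}}{\sum_iY_i(t+)},
\label{M}
\end{equation}
where $\hat S$ is the product-limit estimator of $S(t)=P(T^\circ>t)$.

Normalize the baseline as $\Lambda=\Lambda_0/\Lambda_0(t^*)$. Put $\alpha_1=\log\Lambda_0(t^*)$, $\alpha_2=\alpha_1-\omega\tau$, $\beta_1=\beta$, $\beta_2=\beta+\omega$, and
\[
r_j(x,z)=\exp(\alpha_j+\beta_jx+\gamma^Tz),\qquad e_j=(\beta_j,\gamma),\qquad j=1,2.
\]
Also put $\alpha_3=\alpha_1+\alpha_2$, $\beta_3=\beta_1+\beta_2$, $e_3=e_1+e_2$ and $e_0=0$. We call $\{x\le\tau\}$ side 1 and $\{x>\tau\}$ side 2, and we let $r=r_j$ on side $j$. Then
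\[
M(t,s)=m(u)\,E\exp\{uX+v^TZ-\ell\,r(X,Z)\},\qquad \ell=\Lambda(t)\in[0,1].
\]
Let $\partial$ denote differentiation in $\ell$. Since $(r-r_1)(r-r_2)=0$ everywhere,
\begin{equation}
\partial^2M(\cdot,s)+b_1(u)\,\partial M(\cdot,s+e_1)+b_2(u)\,\partial M(\cdot,s+e_2)+b_3(u)M(\cdot,s+e_3)=0,
\label{ode}
\end{equation}
where $b_j(u)=e^{\alpha_j}m(u)/m(u+\beta_j)$. The error distribution enters (\ref{ode}) only through these multipliers, which depend on neither $t$ nor $v$. They satisfy
\begin{equation}
b_3(u)=b_j(u)\,b_{3-j}(u+\beta_j),\qquad j=1,2.
\label{compat}
\end{equation}
If $U$ is symmetric then $m$ is even. With $u_0=-(\beta_1+\beta_2)/2$, this gives
\begin{equation}
b_1(u_0+y)\,b_1(u_0-y)=e^{2\omega\tau}\,b_2(u_0+y)\,b_2(u_0-y)\qquad\text{for all }y.
\label{sym}
\end{equation}

\subsection{Description of the Method}

In Parts A--C, $\psi$ is a trial value and $M$ may be either function in (\ref{M}).

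\head{A. The Multipliers.} Let $L$ be a trial baseline, right-continuous and of bounded variation, with $L(0)=0$. Define
\[
\cI\phi(t)=\int_{(0,t]}\phi(t'-)\,dL(t'),\qquad \Pi\phi(t)=L(t^*)\phi(t)-L(t)\phi(t^*),
\]
\[
K_0=\Pi\{M(\cdot,s)-M(0,s)\},\qquad K_j=\Pi\cI M(\cdot,s+e_j)\ \ (j=1,2),\qquad K_3=\Pi\cI^2M(\cdot,s+e_3).
\]
For fixed $u$, regard $K_j(u)$ as a function of $(t,v)$ in $\bH=L^2([0,t^*]\times[-1,1]^p)$. Let $G(u)$ be the Gram matrix of $K_1(u),K_2(u),K_3(u)$, and set
\[
B_0=\det G,\qquad (B_1,B_2,B_3)^T=-\mathrm{adj}(G)\,\big((K_j,K_0)_{\bH}\big)_{j=1}^3 .
\]
Thus the ratios $B_j/B_0$ are least squares coefficients. At the true $(\psi,\Lambda,M)$, integrating (\ref{ode}) twice gives $K_0+\sum_{j=1}^3b_jK_j=0$, and hence $B_j=B_0b_j$.

\head{B. The Baseline Hazard.} Let $\eta=(\psi,c,w)$, where $c\in\real$ and $w=(w_{jk}:0\le j\le3,\ k=0,1)\in\real^8$. Put $F_j(t)=\sum_{k=0}^1w_{jk}M(t,(k,0)+e_j)$, and let $L=L_\eta$ solve
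\begin{equation}
L(t)=-\int_{(0,t]}\frac{dF_0(t')}{(c+F_1+F_2+\cI F_3)(t'-)} .
\label{rec}
\end{equation}
For $\hat M$ this is a finite forward recursion. The true value $\eta_0$ consists of $\psi_0$ and
\begin{equation}
w_{jk}=B_j(k),\qquad c=F_0(0)-F_0(t^*)-\cI(F_1+F_2+\cI F_3)(t^*),
\label{wc}
\end{equation}
evaluated at the true $(\psi,\Lambda,M)$. For these values, (\ref{ode}) gives $c+F_1+F_2+\cI F_3=-\partial F_0$. This is positive on $[0,t^*]$ by Lemma 2 below, so $L_{\eta_0}=\Lambda$.

\head{C. The Estimating Function.} Compute $K_j$ and $B_j$ with $L=L_\eta$. Let $\Psi(\eta,M)$ have the components
\begin{align*}
&\text{(a)}\quad \textstyle\sum_{j=0}^3B_j(u)K_j(u), && u\in[-1,1];\\
&\text{(b)}\quad B_3(u)B_0(u+\beta_j)-B_j(u)B_{3-j}(u+\beta_j), && u\in[-1,1],\ j=1,2;\\
&\text{(c)}\quad w_{jk}-B_j(k)\ \text{ for all }j,k,\quad\text{and}\quad L_\eta(t^*)-1 .
\end{align*}
Let $\|\Psi\|^2$ be the sum of their squared $L^2$ or Euclidean norms, taken to be $\infty$ if the denominator in (\ref{rec}) does not stay positive. By (\ref{ode}) and (\ref{compat}), $\Psi(\eta_0,M)=0$ for the true $M$.

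\head{D. The Preliminary Estimator.} To select the right zero of $\Psi$ we need a consistent starting value, with no condition on its rate. We obtain one by exhausting the model with compact sets, a classical device (see Le Cam and Schwartz, 1960). For $K=1,2,\dots$, let $\cM_K$ be the set of $\mu=(\theta,P_{XZ},P_U)$ such that
\[
|\theta|\le K,\quad |\omega|\ge1/K,\quad |Z|\le K,\quad EU=0,\quad Ee^{2|X|}+Ee^{2|U|}\le K,
\]
\[
\|\Delta_y^3P_{XZ}\|_{TV}\le K|y|^3\ \text{ for all }y,\qquad f_X(\tau)\ge1/K .
\]
Here $\Delta_y$ is the difference operator with step $y$ in the $x$ coordinate. For $q\in(0,1]$ let
\[
\Gamma_\mu(q,s)=E_\mu\exp\{uW+v^TZ-\ell_\mu(q)\,r_\theta(X,Z)\},
\]
where $\ell_\mu(q)\ge0$ is determined by $\Gamma_\mu(q,0)=q$. Choose $\tilde\mu$ satisfying
\begin{equation}
\sup_{t\le t^*,\ s\in[-1,1]^{p+1}}|\Gamma_\mu(\hat S(t),s)-\hat M(t,s)|<n^{-1/4}
\label{pilot}
\end{equation}
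from the first $\cM_K$ that contains such a point. This gives $\tilde\psi$ and $\tilde\Lambda(t)=\ell_{\tilde\mu}(\hat S(t))/\ell_{\tilde\mu}(\hat S(t^*))$. Evaluating (\ref{wc}) at $(\tilde\psi,\tilde\Lambda,\hat M)$ completes $\tilde\psi$ to $\tilde\eta$.

\head{E. The Final Estimator.} Let $\hat\eta=(\hat\psi,\hat c,\hat w)$ minimize
\[
Q_n(\eta)=\|\Psi(\eta,\hat M)\|^2+n^{-1/2}|\eta-\tilde\eta|^2
\]
to within $n^{-2}$. With $B_j$ and $u_0$ evaluated at $(\hat\eta,\hat M)$, follow (\ref{sym}) and put
\begin{equation}
\hat\tau=\frac1{2\hat\omega}\log\frac{\int_{-1}^1B_1(u_0+y)B_1(u_0-y)\,dy}{\int_{-1}^1B_2(u_0+y)B_2(u_0-y)\,dy},\qquad \hat\theta=(\hat\psi,\hat\tau).
\label{tau}
\end{equation}
The choices in Parts D and E can be made measurably by searching countable dense sets. An estimate is set to zero if it is undefined, which happens with probability tending to zero.

\section{Asymptotic Properties}

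\subsection{Description}

The estimator is a function of $\hat M$, so we first record the behavior of $\hat M$. Fix a compact cube $\mathcal K\subset\real^{p+1}$ whose interior contains every value of $s$ used in Section 2.2 when $\eta$ is near $\eta_0$. Let $\bD$ be the space of c\`adl\`ag functions from $[0,t^*]$ to $C(\mathcal K)$, with the supremum norm. The \emph{variation} of an element of $\bD$ is the supremum over $s$ of its total variation in $t$. Assumptions A1--A4 are in force through Section 3.3.

\head{Lemma 1.} In $\bD$ we have $\sqrt n(\hat M-M)=n^{-1/2}\sum_i\chi_i+o_p(1)$, where the $\chi_i$ are i.i.d.\ with mean zero and $E\|\chi_i\|^2<\infty$. The limit is a tight Gaussian process, and the nonparametric bootstrap is consistent for it. With probability tending to one, the variations of $\hat M$ and of its bootstrap version are below a fixed constant.

\head{Lemma 2.} At the true $(\psi,\Lambda,M)$, we have $B_0(u)>0$ for all real $u$ with at most one exception.

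\medskip\noindent The possible exception is the reason that (\ref{rec}) uses two values of $u$.

\subsection{Identifiability and Consistency}

\head{Proposition 1.} Let $\bar\mu\in\bigcup_K\cM_K$, and let $\bar\Lambda_0$ be a continuous cumulative baseline hazard. If $(\bar\mu,\bar\Lambda_0)$ yields the true $M$ on $[0,t^*]\times[-1,1]^{p+1}$, then $\bar\mu$ equals the true value $\mu_0$, and $\bar\Lambda_0=\Lambda_0$ on $[0,t^*]$.

\head{Proposition 2.} $\tilde\mu\to\mu_0$ and $\tilde\eta\to\eta_0$ in probability, where distributions carry the weak topology.

\medskip\noindent Neither proposition uses symmetry.

\subsection{Asymptotic Normality}

\head{Lemma 3.} Let $\eps_n\to0$, $\eta_n=\eta_0+\eps_nh_n$ and $M_n=M+\eps_nH_n$, where $h_n\to h$, $H_n\to H$ in $\bD$, and the variations of the $M_n$ are bounded. Then
\[
\eps_n^{-1}\Psi(\eta_n,M_n)\to\Psi_1h+\Psi_2H
\]
for bounded linear maps $\Psi_1$ and $\Psi_2$. The function of $(\eta,M)$ defining $\hat\tau$ in (\ref{tau}) is differentiable in the same sense.

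\head{Lemma 4.} The map $\Psi_1$ is injective.

\medskip
Lemma 4 takes the place of the nonsingularity condition assumed by AZS. Let $\Psi_1^*$ be the adjoint of $\Psi_1$, and put $h(H)=-(\Psi_1^*\Psi_1)^{-1}\Psi_1^*\Psi_2H$. Let $\mathcal DH\in\real^{p+3}$ consist of the $\psi$ coordinates of $h(H)$, followed by the derivative of $\hat\tau$ in the direction $(h(H),H)$. The vectors $\varphi_i=\mathcal D\chi_i$ are i.i.d.\ with mean zero and finite covariance matrix $\Sigma$. Write $\varphi_i^\psi$ for the first $p+2$ coordinates.

\head{Theorem 1.} Under A1--A4,
\[
\sqrt n(\hat\psi-\psi_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i^\psi+o_p(1).
\]
If in addition $U$ is symmetric about zero, then
\[
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_p(1).
\]

\noindent\emph{Remark.} Any consistent estimator may replace $\tilde\eta$. Since $t^*$ may be small, the theorem covers covariates that are updated at fixed visits, by taking $t^*$ no later than the first update. Entry and censoring may also depend on $Z$ through finitely many strata, with A4 holding in each. One then averages the stratum-specific versions of $\hat M$ and $\hat S$. This only reweights the law of $Z$, so A1--A3 are preserved.

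\head{Corollary 1.} If $U$ is symmetric, then $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $N(0,\Sigma)$, and $\Sigma$ is positive definite. The nonparametric bootstrap, with $\tilde\eta$ held fixed, estimates this distribution consistently. Without symmetry the corresponding statements hold for $\hat\psi$.

\subsection{The Roles of Symmetry and Independent Censoring}

Let $P_0$ be the law of one observation in the following model. There are no additional covariates and no delayed entry, $\lambda_0\equiv1$, $\omega\ne0$, $X$ is normal, and $U\sim N(0,\sigma^2)$ with $\sigma>0$. Censoring is independent with hazard one, and follow-up ends at time $1>t^*$. The \emph{information} for a coordinate of $\theta$ is the infimum of the Fisher information over one-dimensional submodels through $P_0$ along which that coordinate has derivative one.

\head{Theorem 2.}
(i) Suppose that $\beta/\omega$ is rational, which includes $\beta=0$. In the model defined by A1--A4 the information for $\tau$ is zero, even if $\beta$ and $\omega$ are known.

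\noindent(ii) If the censoring hazard may depend on $X$, the information for each of $\beta$, $\omega$ and $\tau$ is zero, even if $\lambda_0$ and the law of $U$ are known.

\noindent In each case, for the coordinate $\vartheta$ concerned, the model contains laws $P_n$ with $\|P_n^n-P_0^n\|_{TV}\to0$ and $\sqrt n|\vartheta_n-\vartheta_0|\to\infty$. Hence no estimator has error $O_p(n^{-1/2})$ under both $P_0$ and $P_n$.

\medskip
Rational ratios are dense. So if the error is only known to have mean zero, $\tau$ is identified, but it cannot be estimated at rate $\sqrt n$ uniformly over a neighborhood of any of these normal models.

\section{Summary}

In the Cox changepoint model, a single error-prone measurement suffices for $\sqrt n$ inference on the true coefficients, without a parametric model for the covariate or the error. Symmetry of the error gives the same for the changepoint. Theorem 2 shows that symmetry cannot be replaced by a zero mean, and that independent censoring cannot be replaced by conditional independence given $X$.

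The results are asymptotic, and we have not studied finite-sample performance. We do not claim that $\hat\theta$ is efficient. Part D establishes that a consistent starting value exists, but it is not a practical algorithm. Continuously varying covariates, and censoring that depends arbitrarily on a continuous $Z$, are not covered.

\section{Proof of Results}

Two elementary facts are used repeatedly. First, suppose that $\phi$ and its first $q$ derivatives are integrable on each side of $\tau$, and let $[\phi]=\phi(\tau+)-\phi(\tau-)$. Integration by parts and the Riemann--Lebesgue lemma give
\begin{equation}
\int e^{u(x-\tau)}\phi(x)\,dx=\sum_{k=0}^{q-1}(-u)^{-k-1}[\phi^{(k)}]+o(\xi^{-q}),\qquad u=i\xi,\ \xi\to\infty .
\label{ibp}
\end{equation}
The remainder is uniform when $\phi^{(q)}$ ranges over a compact subset of $L^1$.

Second, suppose that $\phi_n\to\phi$ in $\bD$ and that real functions $F_n$ converge uniformly to $F$ with bounded variations. Writing a subscript minus for left limits,
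\begin{equation}
\int_{(0,t]}\phi_{n-}\,dF_n\to\int_{(0,t]}\phi_-\,dF\qquad\text{uniformly in }(t,s).
\label{helly}
\end{equation}
Indeed, $\phi_n$ may be replaced by $\phi$. The claim is then clear when $\phi$ is a step function of $t$, and such functions are dense in $\bD$.

\head{Proof of Lemma 1.} By A4, the mean of $Y(t+)e^{uW+v^TZ}$ among sampled individuals is
\[
M(t,s)\,P(\tilde T\le t<C)/P(T^\circ>\tilde T).
\]
So the ratio in (\ref{M}) estimates $M(t,s)/S(t)$, and the mean of $Y(t+)$ is bounded away from zero. The functions $e^{uW+v^TZ}I(\tilde T\le t)$, $e^{uW+v^TZ}I(T\le t)$ and $\delta I(T\le t)$ form VC-subgraph classes with square-integrable envelopes, and so are Donsker. The product-limit estimator is a Hadamard differentiable function of their empirical means (Gill and Johansen, 1990), and hence so is $\hat M$. The delta method and its bootstrap version (van der Vaart and Wellner, 1996, Section 3.9) give the first two sentences of the lemma. When $n^{-1}\sum_iY_i(t+)$ is bounded below, the variation of $\hat M$ is at most a constant times $n^{-1}\sum_i\sup_{s\in\mathcal K}e^{uW_i+v^TZ_i}$. The law of large numbers gives the last sentence. $\square$

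\head{Notation for Lemmas 2 and 4.} Put
\[
d_1=r_1(r_2-r),\qquad d_2=r_2(r_1-r),\qquad d_3=r_1r_2 .
\]
For $j=1,2$, the function $d_j$ vanishes off side $j$ and has the sign of $-\omega$ in the interior of side $j$. The functions $d_1,d_2,d_3$ are an invertible linear transformation of $rr_1,rr_2,r_1r_2$. Define
\[
J_u[\phi](\ell)=\int\phi\,e^{ux-\ell r}f(x|z)\,dx,\qquad
\langle\phi\rangle=m(u)\,E\{\phi(X,Z)\,e^{uX+v^TZ-\ell r}\}.
\]
Suppose a linear relation among terms $\langle\phi\rangle$ holds for all $v\in[-1,1]^p$, with coefficients free of $v$. By uniqueness of Laplace transforms, the same relation holds among the $J_u[\phi]$ for almost every $z$.

We will fix a $z$ with $f(\tau|z)>0$, outside the relevant null sets, and use the following \emph{standardization}. With $\rho=r(\tau,z)$, replace $x$ by $x-\tau$, $r_j$ by $r_j/\rho$, and $\ell$ by $\rho\ell$. The relations considered below keep their form. Now $\tau=0$, $r_j=e^{\beta_jx}$ and $\ell\in[0,\rho]$, and we write $f$ for $f(\cdot|z)$.

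The function $J_u[\phi]$ is the Laplace transform of the image of the measure $\phi e^{ux}f\,dx$ under $y=r(x)$. Let $I$ be a short open interval with endpoint 1, and let $\cJ$ be the set of sides whose image contains $I$. Every side with $\beta_j\ne0$ belongs to $\cJ$ for a suitable $I$. On $I$ the image measure has density
\[
\sum_{j\in\cJ}y^{u/\beta_j}\,\pi_j(y)\,\phi(x_j),\qquad x_j=\frac{\log y}{\beta_j},\qquad \pi_j(y)=\frac{f(x_j)}{|\beta_j|\,y}.
\]
By A3, $\pi_j$ is $C^4$ and positive on the closure $\bar I$.

\head{Proof of Lemma 2.} If $B_0(u)=0$, then $K_1(u),K_2(u),K_3(u)$ are linearly dependent. Differentiating twice in $\ell$ gives $\sum_{j=1}^3k_j\langle d_j\rangle=0$ for some $k\ne0$. Hence $\sum_jk_jJ_u[d_j]=0$ for almost every $z$. It suffices to show that, for a fixed $z$ as above, such a relation holds for at most one real $u$.

Standardize, and take $I$ with $\cJ\neq\emptyset$. Inverting the Laplace transform gives
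\[
\sum_{j\in\cJ}y^{u/\beta_j}\pi_j(y)\,(k_jd_j+k_3d_3)(x_j)=0,\qquad y\in I.
\]
Letting $y\to1$ shows that $k_3=0$. Neither $J_u[d_1]$ nor $J_u[d_2]$ vanishes, so $k_1k_2\ne0$. The display then forces $\cJ=\{1,2\}$, and shows that
\[
y^{u(1/\beta_1-1/\beta_2)}\,\frac{\pi_1(y)d_1(x_1)}{\pi_2(y)d_2(x_2)}
\]
is constant on $I$. Since $\beta_1\ne\beta_2$, this cannot happen for two real values of $u$. $\square$

\head{Proof of Proposition 1.} For a member of $\cM_K$ we have $\|\Delta_y^3P_{XZ}\|_{TV}=E\|\Delta_y^3P_{X|Z}\|_{TV}$. By Fatou's lemma, the third distributional derivative of $P_{X|Z=z}$ is a finite measure for almost every $z$, with mean total variation at most $K$. The Landau--Kolmogorov inequality in $L^1$ then gives a density with
\begin{equation}
E\int\{|\partial_xf(x|Z)|+|\partial_x^2f(x|Z)|\}\,dx\le C_K .
\label{sob}
\end{equation}

Mark quantities under $(\bar\mu,\bar\Lambda_0)$ with a bar, and let
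\[
V(t,\xi,z)=\int e^{i\xi x-\Lambda_0(t)r_\theta(x,z)}f(x|z)\,dx .
\]
Equality of the two functions $M$ implies that $Z$ has the same law in both models and that, for almost every $z$,
\begin{equation}
Ee^{i\xi U}\,V(t,\xi,z)=Ee^{i\xi\bar U}\,\bar V(t,\xi,z)\qquad\text{for all }t\le t^*,\ \xi\in\real.
\label{cf}
\end{equation}
Put $g(y)=ye^{-y}$ and $\rho=r_\theta(\tau,z)$. By (\ref{ibp}) with $q=2$,
\begin{equation}
\xi^2e^{-i\xi\tau}V(t,\xi,z)\to\omega f(\tau|z)\,g(\rho\Lambda_0(t)),
\label{kink}
\end{equation}
and likewise for $\bar V$. Each $y^ke^{-y}$ is bounded on $y>0$, so by (\ref{sob}) the left side of (\ref{kink}) is dominated by an integrable function of $z$.

\step{The baseline hazard.} Both characteristic functions in (\ref{cf}) are analytic, so their zeros are isolated. Let $\xi\to\infty$ avoiding these zeros. Integrating (\ref{cf}) and (\ref{kink}) over $z$ at $t=t^*$ shows that $Ee^{i\xi(\tau+U)}/Ee^{i\xi(\bar\tau+\bar U)}$ has a finite nonzero limit. Now fix $z$ with $f(\tau|z)>0$, outside the null sets. Then (\ref{cf}) and (\ref{kink}) give $\bar f(\bar\tau|z)>0$ and
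\[
g(\rho\Lambda_0(t))=c_1\,g(\bar\rho\bar\Lambda_0(t)),\qquad t\le t^*,
\]
for a constant $c_1>0$.

Let $R=r_\theta(X,z)/\rho$ and $\Phi(\ell)=E(e^{-\ell R}|Z=z)$. The map $\varsigma=\bar\Phi^{-1}\circ\Phi$ is an increasing analytic bijection of $(0,\infty)$. Setting $\xi=0$ in (\ref{cf}) gives $\bar\rho\bar\Lambda_0=\varsigma(\rho\Lambda_0)$. Thus $g=c_1\,g\circ\varsigma$ on an interval, and by analyticity on $(0,\infty)$. Comparing maxima gives $c_1=1$ and $\varsigma(1)=1$. Since $g$ is injective on each side of 1, $\varsigma$ is the identity.

\step{The error distribution.} It now follows from (\ref{cf}) that $E(e^{i\xi W-\ell R}|Z=z)$ is the same in both models for $\ell$ in an interval. Hence so is the law of $(R,W)$ given $Z=z$. At least one slope is nonzero and $f(\cdot|z)$ is positive near $\tau$. Therefore the event $\{0<|\log R|<\eps\}$ has positive probability, and $|X-\tau|=O(\eps)$ on it. The law of $W$ given this event tends to that of $\tau+U$ as $\eps\to0$. The same holds in the second model, so $\tau+U$ and $\bar\tau+\bar U$ have the same law. Both errors have mean zero, so $\tau=\bar\tau$ and $P_U=\bar P_U$.

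\step{The remaining parameters.} Now (\ref{cf}) gives $V=\bar V$ for almost every $z$. At $t=0$ this yields $P_{XZ}=\bar P_{XZ}$, and at general $t$ it yields $\Lambda_0(t)r_\theta=\bar\Lambda_0(t)r_{\bar\theta}$ almost surely. Comparing slopes on both sides of $\tau$ at the chosen $z$ identifies $\beta$ and $\omega$. Then $(\gamma-\bar\gamma)^TZ$ is constant, so $\gamma=\bar\gamma$ by A1, and $\Lambda_0=\bar\Lambda_0$. $\square$

\head{Proof of Proposition 2.} Each $\cM_K$ is compact. The moment bounds give tightness and uniform integrability, and total variation is weakly lower semicontinuous. By (\ref{sob}) the densities $f_X$ are uniformly Lipschitz, so the condition $f_X(\tau)\ge1/K$ is also closed. Put $q_0=S(t^*)/2$. Strict monotonicity of $E_\mu e^{-\ell r_\theta}$ in $\ell$ and the bound $E_\mu e^{2|W|}\le K^2$ show that $\ell_\mu(q)$ and $\Gamma_\mu(q,s)$ are continuous on $\cM_K\times[q_0,1]\times[-1,1]^{p+1}$.

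By A1--A3, $\mu_0$ belongs to some $\cM_{K_0}$. Moreover $M(t,s)=\Gamma_{\mu_0}(S(t),s)$, and $\Gamma_{\mu_0}$ is Lipschitz in $q\in[q_0,1]$. By Lemma 1, with probability tending to one $\mu_0$ satisfies (\ref{pilot}), and then $\tilde\mu\in\cM_{K_0}$. Uniform continuity shows that
\[
\sup_{t,s}|\Gamma_\mu(S(t),s)-M(t,s)|,
\]
evaluated at $\mu=\tilde\mu$, tends to zero in probability. This supremum is continuous on $\cM_{K_0}$. It vanishes only at $\mu_0$, by Proposition 1 with $\bar\Lambda_0=\ell_\mu\circ S$. Hence $\tilde\mu\to\mu_0$, and $\tilde\Lambda\to\Lambda$ uniformly, in probability. As $\tilde\Lambda$ is monotone, (\ref{helly}) gives convergence of the quantities in (\ref{wc}). $\square$

\head{Proof of Lemma 3.} Call a sequence $\phi_n$ \emph{differentiable} if $\dot\phi_n=(\phi_n-\phi)/\eps_n$ converges uniformly to a limit $\dot\phi$ that is bounded and linear in $(h,H)$. Here $\phi$ is the value at $(\eta_0,M)$, which is always continuous and of bounded variation in $t$. We check that each operation in Section 2.2 preserves differentiability.

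\step{Shifts.} The sequence $M_n(t,s+e_{jn})$ has derivative $H(t,s+e_j)+\nabla_sM(t,s+e_j)^T\dot e_j$. This holds because $M$ is smooth in $s$ and the functions $H(t,\cdot)$ are equicontinuous. The same argument applies to shifts of the argument of $B_j$.

\step{Integrals.} If $\phi_n$ and $F_n$ are differentiable and the $F_n$ have bounded variations, then
\[
\eps_n^{-1}\Big(\int\phi_{n-}\,dF_n-\int\phi\,dF\Big)=\int\dot\phi_{n-}\,dF_n+\int\phi\,d\dot F_n\to\int\dot\phi_-\,dF+\int\phi\,d\dot F .
\]
The first term converges by (\ref{helly}). The second converges after integration by parts, which also defines its limit.

\step{The recursion.} By (\ref{rec}), $A=\cI F_3$ solves $A=\int g(\mathbf x,A)_-\,dF_0$, where $\mathbf x=(c+F_1+F_2,\,F_3)$ and $g(\mathbf x,A)=-\mathbf x_2/(\mathbf x_1+A)$. The true denominator is bounded away from zero. Modify $g$ outside a neighborhood of the true path so that it has bounded derivatives up to order two. The perturbed equation then has a unique solution $A_n$, and
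\[
\dot A_n=\int\eps_n^{-1}\{g(\mathbf x_n,A_n)-g(\mathbf x,A)\}_-\,dF_{0n}+\int g(\mathbf x,A)\,d\dot F_{0n}.
\]
Gronwall's inequality shows that $\dot A_n$ is bounded. In particular the modification is inactive for large $n$. Let $\dot A$ solve the linear Volterra equation
\[
\dot A=\int(g_{\mathbf x}\dot{\mathbf x}+g_A\dot A)_-\,dF_0+\int g\,d\dot F_0 .
\]
A Taylor expansion and (\ref{helly}) give $\dot A_n-\dot A=\int g_A\,(\dot A_n-\dot A)_-\,dF_{0n}+o(1)$ uniformly. A second use of Gronwall's inequality gives $\dot A_n\to\dot A$. The rule for integrals now shows that $L_{\eta_n}$ is differentiable, and (\ref{rec}) shows that its variation is bounded.

The other operations are sums, products, inner products and smooth functions. In (\ref{tau}), $\omega\ne0$ and both integrals are positive at the truth by Lemma 2. $\square$

\head{Proof of Lemma 4.} Suppose that $\Psi_1h=0$. Keep the true $M$, put $\eta=\eta_0+\eps h$, and let a dot denote $d/d\eps$ at zero. In the variable $\ell\in[0,1]$, (\ref{rec}) is an ordinary differential equation with smooth coefficients. So $L_\eta$ is smooth in $(\ell,\eps)$. Define
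\[
a=\partial\dot L,\qquad \zeta_j=\dot\beta_jx+\dot\gamma^Tz\quad(j=1,2).
\]
We show in turn that $a$, the $\dot\beta_j$, $\dot\gamma$, $\dot w$ and $\dot c$ vanish.

\step{Step 1: the linearized equations.} The derivatives of components (a) and (b) of $\Psi$ are analytic in $u$, so they vanish for all real $u$. When $B_0(u)>0$, put $b_j^\eps=B_j/B_0$ at $\eta_0+\eps h$, and
\[
\kappa_j(u)=\frac d{d\eps}\log\frac{b_j^\eps(u)\,m(u+\beta_j+\eps\dot\beta_j)}{m(u)}\bigg|_{\eps=0},\qquad j=1,2,3.
\]
At $\eps=0$ the fraction equals $e^{\alpha_j}$ for every $u$. Component (b) therefore gives
\begin{equation}
\kappa_3(u)=\kappa_j(u)+\kappa_{3-j}(u+\beta_j),\qquad j=1,2,
\label{lincompat}
\end{equation}
wherever the terms are defined.

Component (a) says that $K_0+\sum_jb_j^\eps K_j$ vanishes to first order in $\eps$. Apply $d/dL_\eta=(1-\eps a+O(\eps^2))\,\partial$ twice. The terms of order $\eps$ give
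\[
a'\langle r\rangle+a\langle r(r_1+r_2-2r)\rangle-\sum_{j=1}^2\langle rr_j(\kappa_j+\zeta_j)\rangle+\langle r_1r_2(\kappa_3+\zeta_1+\zeta_2)\rangle=0 .
\]
We have $r(r_1+r_2-2r)=d_1+d_2$ and $rr_j=d_3-d_j$. Hence, for almost every $z$,
\begin{equation}
R_u:=a'J_u[r]+\sum_{j=1}^2J_u[(a+\zeta_j)d_j]=\sum_{j=1}^3k_j(u)\,J_u[d_j],
\label{lin}
\end{equation}
where $k_1=-\kappa_1$, $k_2=-\kappa_2$ and $k_3=\kappa_1+\kappa_2-\kappa_3$. By continuity, one null set serves for all $\ell$ and all $u$ with $B_0(u)>0$.

Fix $z=z_0$ with $f(\tau|z_0)>0$ and standardize. For a real $u$, (\ref{lin}) is a linear differential equation for $a$. Its coefficients are analytic on $(0,\infty)$ and its leading coefficient $J_u[r]$ is positive. Thus $a$ extends analytically to $(0,\infty)$.

Next, evaluate $R_u,J_u[d_1],J_u[d_2],J_u[d_3]$ at any four values of $\ell$. The resulting determinant is entire in $u$ and vanishes for real $u$. So these four functions of $\ell$ are linearly dependent for every complex $u$. Consequently (\ref{lin}) holds, with some coefficients $k_j(u)$, at every complex $u$ where the three $J_u[d_j]$ are linearly independent.

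\step{Step 2: $a$ is a polynomial.} Let $\cP_4$ denote the polynomials in $\ell$ of degree at most four. Take $u=i\xi$ with $\xi\to\infty$. Multiply $R_u$ and $J_u[d_j]$ by $-u^2e^\ell/\{\omega f(0)\}$, and call the results $N_0$ and $N_j$.

Apply (\ref{ibp}) with $q=5$ to $\phi fe^{\ell(1-r)}$. The jump of its $k$th derivative is a polynomial in $\ell$ of degree at most $k$, in which $\ell^\nu$ has coefficient $[(\phi f(1-r)^\nu)^{(k)}]/\nu!$. Near zero,
\[
1-r=-\beta_jx+O(x^2),\qquad d_j=(-1)^{j-1}\omega x+O(x^2)\qquad\text{on side }j,
\]
while $d_3$ is smooth with $d_3(0)=1$. It follows that $N_j=p_j+o(\xi^{-3})$ uniformly on $[0,\rho]$ for $j=1,2,3$, where $p_j\in\cP_4$ has bounded coefficients. With $D=\beta_1^2+\beta_1\beta_2+\beta_2^2>0$, the coefficients of $1$, $\ell$ and $\ell^3$ are
\[
\begin{array}{c|ccc}
 & 1 & \ell & \ell^3\\ \hline
p_1 & 1+O(u^{-1}) & 2\beta_1u^{-1}+O(u^{-2}) & 4\beta_1^3u^{-3}\\
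p_2 & 1+O(u^{-1}) & 2\beta_2u^{-1}+O(u^{-2}) & 4\beta_2^3u^{-3}\\
p_3 & 0 & 1+O(u^{-1}) & Du^{-2}+O(u^{-3})
\end{array}
\]
This matrix has determinant
\[
u^{-3}\{2\omega D-4(\beta_2^3-\beta_1^3)+o(1)\}=u^{-3}\{-2\omega D+o(1)\}.
\]
Its entries are bounded, so its least singular value is at least a constant times $\xi^{-3}$. Hence, for large $\xi$ and some $c_2>0$,
\[
\Big\|\sum_{j=1}^3k_jN_j\Big\|_\infty\ge c_2\,\xi^{-3}|k|\qquad\text{for all }k\in\mathbb C^3 .
\]
In particular the $N_j$ are independent, so (\ref{lin}) holds at $u=i\xi$. The same expansion gives, uniformly on $[0,\rho]$,
\[
N_0\to(\ell-1)a'+2a+\zeta_1(0)+\zeta_2(0).
\]
Thus $N_0$ is bounded, $k_j(i\xi)=O(\xi^3)$, and $N_0=\sum_jk_jp_j+o(1)$. Since $\cP_4$ is closed, $(\ell-1)a'+2a$ equals some $P\in\cP_4$. By analyticity this holds on $(0,\infty)$. Therefore $(\ell-1)^2a(\ell)=\int_1^\ell(y-1)P(y)\,dy$, and so $a\in\cP_4$.

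\step{Step 3: $a=0$, and $\dot\beta_j=0$ when $\beta_j\ne0$.} Equation (\ref{lin}) now holds for all $\ell>0$, and multiplication by $\ell$ corresponds to distributional differentiation in $y$. Inverting the Laplace transform and restricting to $I$ gives
\begin{equation}
\sum_{j\in\cJ}y^{u/\beta_j}\big\{P_j(u,y)-\pi_j(y)\,(k_jd_j+k_3d_3)(x_j)\big\}=0,
\label{inv}
\end{equation}
where
\[
P_j(u,y)=y^{-u/\beta_j}\Big\{a'(\partial_y)\big(y^{1+u/\beta_j}\pi_j\big)+a(\partial_y)\big(y^{u/\beta_j}\pi_jd_j(x_j)\big)\Big\}+\pi_j\,(\zeta_jd_j)(x_j).
\]
This is a polynomial in $u$ with coefficients continuous on $\bar I$. So the expressions in braces in (\ref{inv}) lie in a finite-dimensional space $\mathcal E\subset L^2(I)$ that does not depend on $u$.

We claim that each of these expressions vanishes when $u=i\xi$ and $\xi$ is large. This is clear if $\cJ$ has one element. Otherwise a failure would give unit vectors $\phi_1,\phi_2\in\mathcal E$ with $y^{i\xi(1/\beta_1-1/\beta_2)}\phi_1=\phi_2$, and so
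\[
\int_Iy^{i\xi(1/\beta_1-1/\beta_2)}\phi_1\overline{\phi_2}\,dy=1 .
\]
By the Riemann--Lebesgue lemma the integral tends to zero, uniformly over unit vectors of $\mathcal E$. This proves the claim.

For $j\in\cJ$ it follows that every coefficient of $P_j$ lies in the span of $\pi_jd_j(x_j)$ and $\pi_jd_3(x_j)$. Observe that if $\phi$ is continuous on $\bar I$ and $\phi\,\pi_jd_j(x_j)$ lies in this span, then $\phi$ is constant. Indeed, letting $y\to1$ removes the $d_3$ term, and $d_j(x_j)\ne0$ on $I$.

If $a$ had degree $\nu\ge1$ and leading coefficient $a_\nu$, the coefficient of $u^\nu$ in $P_j$ would be $a_\nu(\beta_jy)^{-\nu}\pi_jd_j(x_j)$. This contradicts the observation, since $I$ can be chosen with $\cJ\ne\emptyset$. So $a$ is constant. Component (c) gives $\dot L(t^*)=0$, and hence $a=0$. Then $P_j=\pi_j(\zeta_jd_j)(x_j)$, and the observation gives $\dot\beta_j=0$ whenever $\beta_j\ne0$.

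\step{Step 4: a zero slope.} Suppose that $\beta_1=0$; the case $\beta_2=0$ is the same with the sides exchanged. Then $\beta_2\ne0$, $\zeta_2$ is constant in $x$, and we may take $\cJ=\{2\}$. For real $u$ with $B_0(u)>0$, (\ref{inv}) gives $k_3=0$ and $k_2=\zeta_2$. The first equality and (\ref{lincompat}) imply $k_1(u+\beta_2)=k_1(u)$. The two equalities together reduce (\ref{lin}) at $\ell=0$ to
\[
k_1(u)=\frac{\int\zeta_1e^{ux}|d_1|f\,dx}{\int e^{ux}|d_1|f\,dx}.
\]
The derivative of the right side in $u$ is $\dot\beta_1$ times a positive variance. It can be periodic only if $\dot\beta_1=0$.

\step{Step 5: the remaining coordinates.} Now $\zeta_1=\zeta_2=\dot\gamma^Tz$. By the proof of Lemma 2, we can choose a real $u$ with $B_0(u)>0$ at which the $J_u[d_j]$ are independent for $z=z_0$. Then (\ref{lin}) gives $k_1=k_2=\dot\gamma^Tz_0$ and $k_3=0$. These coefficients do not depend on $z$. So for almost every $z$, (\ref{lin}) reads $\dot\gamma^T(z-z_0)\,J_u[d_1+d_2]=0$. The second factor is nonzero, so $\dot\gamma=0$ by A1.

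Since $\dot\psi=0$ and $\dot L=0$, we have $\dot B_j=0$, and component (c) gives $\dot w=0$. Finally, (\ref{rec}) gives $\partial L=-\partial F_0/(c+F_1+F_2)$ at $\ell=0$, so $\dot c=0$. Thus $h=0$. $\square$

\head{Proof of Theorem 1.} Put $\eps_n=n^{-1/2}$. We first argue deterministically. Replace $\hat M$ by $M_n=M+\eps_nH_n$ as in Lemma 3, and $\tilde\eta$ by any sequence tending to $\eta_0$.

By Lemma 3, $\|\Psi(\eta_0,M_n)\|=O(\eps_n)$. The inequality $Q_n(\hat\eta)\le Q_n(\eta_0)+n^{-2}$ therefore gives $|\hat\eta-\tilde\eta|\to0$, and so $\varepsilon_n':=|\hat\eta-\eta_0|\to0$. For $\eta\to\eta_0$, the penalties at $\eta$ and at $\eta_0$ differ by $o(\eps_n|\eta-\eta_0|)$. Hence
\[
\|\Psi(\hat\eta,M_n)\|^2\le O(\eps_n^2)+o(\eps_n\varepsilon_n').
\]
Suppose that $\varepsilon_n'/\eps_n\to\infty$ along a subsequence. Along a further subsequence, $(\hat\eta-\eta_0)/\varepsilon_n'$ tends to a unit vector $h$. Lemma 3, with scale $\varepsilon_n'$ and $H=0$, then gives $\Psi_1h=0$. This contradicts Lemma 4, so $\varepsilon_n'=O(\eps_n)$.

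Let $\hat h$ be a limit point of $(\hat\eta-\eta_0)/\eps_n$. Comparing $Q_n(\hat\eta)$ with $Q_n(\eta_0+\eps_nh)$ and dividing by $\eps_n^2$ gives
\[
\|\Psi_1\hat h+\Psi_2H\|\le\|\Psi_1h+\Psi_2H\|\qquad\text{for all }h.
\]
By Lemma 4 the unique solution is $\hat h=h(H)$. Thus $\sqrt n(\hat\eta-\eta_0)\to h(H)$. If $U$ is symmetric, then (\ref{sym}) and $B_j=B_0b_j$ show that (\ref{tau}) equals $\tau_0$ at $(\eta_0,M)$. Lemma 3 then gives
\begin{equation}
\sqrt n(\hat\theta-\theta_0)\to\mathcal DH.
\label{det}
\end{equation}
Without symmetry, the $\psi$ coordinates of (\ref{det}) still hold.

Lemma 1, Proposition 2 and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) turn (\ref{det}) into
\[
\sqrt n(\hat\theta-\theta_0)=\mathcal D\sqrt n(\hat M-M)+o_p(1).
\]
The theorem follows from Lemma 1, because $\mathcal D$ is bounded and linear. $\square$

\head{Proof of Corollary 1.} Normality follows from the central limit theorem. For the bootstrap version $\hat M^b$, the process $\sqrt n(\hat M^b-M)$ also has a tight limit unconditionally, so the last display holds for $\hat\theta^b$ and $\hat M^b$. Subtracting gives $\sqrt n(\hat\theta^b-\hat\theta)=\mathcal D\sqrt n(\hat M^b-\hat M)+o_p(1)$, and Lemma 1 gives bootstrap consistency.

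For $h\in\real^{p+3}$, let $M_n$ and $\eta_n$ be the population quantities at $\theta_0+h/\sqrt n$, with all else fixed. Let $s_h$ be the score of one observation along this path. The differentiability used in Lemma 1 gives $\sqrt n(M_n-M)\to E(\chi_1s_h)$. Also $\eta_n\to\eta_0$ and $\Psi(\eta_n,M_n)=0$. So (\ref{det}) applies with $\tilde\eta=\hat\eta=\eta_n$, and yields $h=E(\varphi_1s_h)$. If $a^T\varphi_1=0$ almost surely for a vector $a$, then $a^Th=0$ for all $h$, and so $a=0$. The arguments for $\hat\psi$ alone are identical. $\square$

\head{Proof of Theorem 2.} Write $O=(T,\delta,W)$. If a complete-data submodel is differentiable in quadratic mean with score $s$, then the induced model for $O$ is too, with score $E(s|O)$ (van der Vaart, 1998, Lemma 25.34). As in the zero-information arguments of Chamberlain (1986), we approximate the score of interest by nuisance scores.

Let $\varrho$ be Lebesgue measure on $[0,1)\times\{0,1\}$ plus a unit mass at $(1,0)$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Given $X=x$, the density of $O$ with respect to $d\varrho\,dw$ is
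\begin{equation}
r_\theta(x)^\delta e^{-t\{r_\theta(x)+1\}}\,\phi_\sigma(w-x).
\label{kernel}
\end{equation}
Integrating over $|x|\le1$ shows that the density of $P_0$ is at least a constant times $\phi_\sigma(w)e^{-|w|/\sigma^2}$. By the Cauchy--Schwarz inequality, every $\Xi\in L^2(P_0)$ therefore satisfies
\begin{equation}
\int|\Xi|\,\phi_\sigma(w)e^{K|w|}\,d\varrho\,dw<\infty\qquad\text{for all }K.
\label{dom}
\end{equation}
Let $\mathcal G$ be the set of functions $g-Eg(X)$ with $g\in C_c^\infty(\real)$. If $\Xi$ has mean zero and is orthogonal to $\mathcal G$, then $E(\Xi|X)=0$.

\step{Part (i).} Take such a real $\Xi$. Integrate it against (\ref{kernel}), with $r_\theta$ replaced by its exponential formula on side $j$. By (\ref{dom}) the result is an entire function of $x$. It vanishes almost everywhere on side $j$, and hence on all of $\mathbb C$.

Since $\beta/\omega$ is rational, there is $y>0$ with $\beta_1y,\beta_2y\in2\pi\mathbb Z$. Replacing $x$ by $x+iy$ leaves both exponential formulas unchanged, and multiplies $\phi_\sigma(w-x)$ by $\exp\{iy(w-x)/\sigma^2+y^2/(2\sigma^2)\}$. With $\kappa=y/\sigma^2$ we obtain $E(\Xi e^{i\kappa U}|X)=0$, and so $E(\Xi\sin\kappa U)=0$. By the projection theorem,
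\begin{equation}
\inf_{g\in\mathcal G}E\big[E\{\sin\kappa U-g(X)\,|\,O\}^2\big]=0 .
\label{zero}
\end{equation}
Multiply the density of $X$ by $1-\eps g(x)$ and that of $U$ by $1+\eps\sin\kappa u$. The error now has mean $\eps c_3$, where $c_3=\kappa\sigma^2e^{-\kappa^2\sigma^2/2}>0$. Subtract $\eps c_3$ from $U$, add it to $X$ and to $\tau$, and multiply $\lambda_0$ by $e^{-\beta\eps c_3}$. This leaves the law of $O$ unchanged and restores A2. We obtain a submodel satisfying A1--A4, in which $\tau$ has derivative $c_3$ and the Fisher information is the expectation in (\ref{zero}). This proves (i).

\step{Part (ii).} Move $\theta$ in a given direction, multiply the density of $X$ by $1-\eps g(x)$, and take censoring hazard $1-\eps b(t,x)$ on $[0,1)$, with $b$ smooth and bounded. Let $\Xi$ have mean zero and be orthogonal to the scores of all such $g$ and $b$. The complete-data score for $\theta$ is a function of $(T,\delta,X)$. It therefore suffices to show that $E(\Xi|T,\delta,X)=0$.

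Put $\Xi_\delta(t,x)=E\,\Xi(t,\delta,x+U)$ and $V(t,x)=E(\Xi|T\ge t,X=x)$. Orthogonality to $\mathcal G$ gives $V(0,\cdot)=0$. Orthogonality to the censoring scores gives
\[
E\int_0^1b(t,X)\,P(T\ge t|X)\{\Xi_0(t,X)-V(t,X)\}\,dt=0\qquad\text{for all }b,
\]
so $V=\Xi_0$ almost everywhere. From (\ref{kernel}), $\partial_tV=r_\theta(V-\Xi_1)+(V-\Xi_0)$. Hence, for almost every $(t,x)$,
\[
\Xi_0(t,x)=r_\theta(x)\int_0^t(\Xi_0-\Xi_1)(t',x)\,dt' .
\]
By (\ref{dom}), for almost every $t$ the left side and the integral are entire in $x$. The identity thus holds for all $x$ with either exponential formula in place of $r_\theta$. The two formulas differ, so the integral vanishes. Therefore $\Xi_0=\Xi_1=0$ almost everywhere. Continuity of $V$ in $t$ also gives $\Xi_0(1,\cdot)=V(1,\cdot)=0$. This proves (ii).

\step{The last assertion.} For each integer $k$, choose a submodel in which $\vartheta=\vartheta_0+\eps$ and the Fisher information is at most $k^{-4}$. At $\eps=k/\sqrt n$, the squared Hellinger distance to $P_0$, multiplied by $n$, has limit at most $k^{-2}$. Letting $k=k_n\to\infty$ slowly enough gives the required $P_n$. $\square$

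\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agami, S. (2022). Correcting for measurement error in segmented Cox model. arXiv:2207.09069.
\item Agami, S., Zucker, D. M. and Spiegelman, D. (2018). Cox model with covariate measurement error and unknown changepoint. arXiv:1808.08229.
\item Agami, S., Zucker, D. M. and Spiegelman, D. (2020). Estimation in the Cox survival regression model with covariate measurement error and a changepoint. \emph{Biometrical Journal} 62. arXiv:1808.07662.
\item Bertrand, A., Van Keilegom, I. and Legrand, C. (2019). Flexible parametric approach to classical measurement error variance estimation without auxiliary data. \emph{Biometrics} 75.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32.
\item Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics} 18.
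\item Hojjatinia, S., Lagoa, C. M. and Dabbene, F. (2018). Identification of switched autoregressive systems from large noisy data sets. arXiv:1804.07411.
\item Huang, Y. and Wang, C. Y. (2000). Cox regression with accurate covariates unascertainable: a nonparametric-correction approach. \emph{Journal of the American Statistical Association} 95.
\item K\"uchenhoff, H. and Carroll, R. J. (1997). Segmented regression with errors in predictors: semi-parametric and parametric methods. \emph{Statistics in Medicine} 16.
\item Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Annals of Mathematical Statistics} 31.
\item Martin-Magniette, M.-L. and Taupin, M.-L. (2006). Semi-parametric estimation of the hazard function in a model with covariate measurement error. arXiv:math/0606192.
\item Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. \emph{Biometrics} 48.
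\item Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association} 108.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vidal, R., Soatto, S., Ma, Y. and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. \emph{Proceedings of the 42nd IEEE Conference on Decision and Control}.
\item Zucker, D. M. (2005). A pseudo-partial likelihood method for semiparametric survival regression with covariate errors. \emph{Journal of the American Statistical Association} 100.
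\end{list}

\end{document}
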